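# Checking is nearly as hard as predicting in bounded convex streaming regression

Claude

*Autonomous unpublished manuscript*

We study regression with covariates that depend on earlier observations. Without such feedback, one can often estimate the noise level, or detect a wrong model, from much less data than it takes to learn the regression function. We prove that under feedback this advantage disappears in every linear model with a bounded signal and convex symmetric sets of parameters and covariates, whatever the norm and the dimension.

Let $\mathsf P_n$ be the minimax cumulative squared error of sequential prediction, under sub-Gaussian noise of unknown constant variance. Up to additive constants and a universal factor of order $\ln^7 n$, the minimax error for the variance is $n^{-1/2}+\mathsf P_n/n$, the smallest detectable signal energy is $\mathsf P_n$, and a uniformly valid confidence ball needs squared radius $\mathsf P_n$ even at the zero signal. These lower bounds hold for Gaussian noise and a single deterministic design rule known to the learner. They rest on a lemma showing that shattered trees in convex models tolerate delayed feedback.

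On the unit balls of a separable Banach space and its dual, the optimal exponent for the variance is $2/(q+2)$, where $q$ is the uniform convexity index of the dual. Uniformly consistent estimation is possible if and only if the space is super-reflexive. For non-convex sets of covariates we prove a qualitative equivalence.

**Keywords:** Adaptive design; confidence sets; feedback; minimax lower bounds; sequential prediction; variance estimation

**Contents.** 1. Introduction. 2. Preliminary remarks regarding the risks. 3. Hidden signals and the noise level. 4. Model mismatch, confidence and loss estimates. 5. Shattering techniques for feedback designs. 6. Discussion.

## 1. Introduction

**Motivation** A learner who builds confidence intervals from a stream needs to know the noise level, whether her model is wrong, and how large her own error is. Maillard (2016) studies these three questions for covariates that depend arbitrarily on the past. His answers pass through a confidence bound on the regression function, and so they pay for the complexity of learning it.

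In classical statistics this price can often be avoided. For a fixed Gaussian linear model of dimension $d$, the squared estimation error is of order $d$, yet a chi-square test detects signals of energy $\sqrt d$. We ask whether any comparable shortcut survives feedback.

**Challenges** To rule out all shortcuts, we need a signal with nearly as much energy as the prediction error, whose observations look like pure Gaussian noise. For an exact match, its conditional law given the past must be the same centered Gaussian at every step. In Euclidean space a Gaussian prior provides Gaussian conditional laws. In a general model, the difficulty of prediction is witnessed only by a binary tree of parameters, with no Gaussian structure.

There is a second obstacle. A design that does not know the parameter must learn which branch of the tree to follow, and it must do so from observations that keep looking like noise.

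**Setting** Let $\Theta$ and $\mathscr X$ be nonempty subsets of two real vector spaces with a bilinear pairing, such that $|\langle\theta,x\rangle|\le1$ on $\Theta\times\mathscr X$. Fix $n\ge3$. An *experiment* consists of a parameter $\theta\in\Theta$, a filtration $(\mathscr H_t)$, covariates $x_t\in\mathscr X$ that are $\mathscr H_{t-1}$-measurable, and $\mathscr H_t$-measurable observations

$$y_t=f_t+\xi_t,\qquad f_t=\langle\theta,x_t\rangle,\qquad t=1,\dots,n.$$

The noise satisfies, for an unknown constant $\sigma^2$,

$$\mathbb E[e^{\lambda\xi_t}\mid\mathscr H_{t-1}]\le e^{\lambda^2}\quad(\lambda\in\mathbb R),\qquad \mathbb E[\xi_t^2\mid\mathscr H_{t-1}]=\sigma^2. \tag{1}$$

This includes Gaussian noise of variance at most $2$. The learner sees only the pairs $(x_t,y_t)$. For measurability, we assume that $\mathscr X$ is separable for the seminorm $\sup_\theta|\langle\theta,\cdot\rangle|$. The letter $c$ denotes positive universal constants.

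**Classes** Our quantitative lower bounds use the following condition. The upper bounds do not need it.

**Assumption 1 (Convex model)** *The sets $\Theta$ and $\mathscr X$ are convex and symmetric about the origin.*

It covers constraints given by arbitrary norms, such as $\ell_p$, Schatten, Sobolev and total variation norms. In a function space, it allows the design to observe signed averages of function values. Designs restricted to point evaluations are treated, qualitatively, in Section 3.4.

**Previous work** Without feedback, the gap between checking and learning is well documented for testing (Ingster and Suslina, 2003), confidence balls (Li, 1989; Robins and van der Vaart, 2006) and variance estimation (Wang et al., 2008; Kong and Valiant, 2018).

With feedback, variance estimates are analyzed by Lai and Wei (1982), Maillard (2016), and Durand, Maillard and Pineau (2018). Lower bounds for linear functionals and self-normalized statistics are given by Lattimore (2023), Khamaru et al. (2025) and Chen et al. (2026). These are the closest results. They also use feedback designs as obstructions, but in Euclidean or kernel models.

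We borrow three tools. The first comes from information theory: the feedback codes of Schalkwijk and Kailath (1966) and Horstein (1963) produce independent outputs, as explained by Shayevitz and Feder (2011). The second is the sequential fat-shattering dimension and its expert construction (Ben-David, Pál and Shalev-Shwartz, 2009; Rakhlin, Sridharan and Tewari, 2010, 2015). The third is the extraction of thresholds from trees (Hodges, 1997; Daskalakis and Golowich, 2022).

**Outline and contribution** Section 2 defines the risks. Section 3 states our main result, Theorem 3.1, which hides a signal in any bounded convex symmetric model, and derives the rate for the variance. Section 4 applies it to mismatch detection, confidence balls and loss estimation. Section 5 contains the remaining proofs. The main new tool is Lemma 5.1, which lets us run a Gaussian feedback code inside an arbitrary model of this kind.

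## 2. Preliminary remarks regarding the risks

### 2.1. Prediction, variance and separation

A *predictor* $g$ computes $g_t$ from $x_t$ and the earlier pairs. Its loss is $\mathcal L_n(g)=\sum_{t\le n}(g_t-f_t)^2$. With suprema over all experiments, put

$$\mathsf P_n=\inf_g\sup\mathbb E\,\mathcal L_n(g),\qquad \mathsf V_n=\inf_{\widehat\sigma^2}\sup\ n\,\mathbb E|\widehat\sigma^2-\sigma^2|.$$

The mismatch between the signal and a nonempty submodel $\Theta_0\subset\Theta$ is

$$\Delta_n(\Theta_0)=\inf_{\theta_0\in\Theta_0}\sum_{t=1}^n\big(f_t-\langle\theta_0,x_t\rangle\big)^2 .$$

**Definition 2.1 (Separation)** *A level $\rho>0$ is detectable if some test has both of the following properties.*

- *It rejects with probability at most $1/4$ whenever $\theta\in\Theta_0$.*
- *In every experiment, the probability that it accepts and $\Delta_n(\Theta_0)\ge\rho$ is at most $1/4$.*

*Let $\mathsf S_n(\Theta_0)$ be the infimum of the detectable levels. Let $\mathsf S_n^{\mathcal N}$ be the same quantity for $\Theta_0=\{0\}$ when the noise is known to be conditionally $\mathcal N(0,1)$.*

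### 2.2. Shattered trees

**Definition 2.2 (Sequential fat-shattering dimension)** *Consider a complete binary tree with covariates at its internal nodes and parameters at its leaves. It is $\alpha$-shattered if, at every internal node $x$, we have $\langle\theta^1-\theta^0,x\rangle\ge\alpha$ for all leaves $\theta^1$ of the right subtree and $\theta^0$ of the left subtree. Let $\operatorname{fat}(\Theta_0,\alpha)$ be the supremum of the depths of such trees with leaves in $\Theta_0$.*

We omit $\Theta_0$ from the notation when it equals $\Theta$. Define

$$\mathsf C_n(\Theta_0)=\inf_{\alpha>0}\big\{n\alpha^2+\operatorname{fat}(\Theta_0,\alpha)\ln n\big\},\qquad H_n=\frac{c_0\,\mathsf C_n}{\ln^7n},$$

where $c_0$ is a small universal constant fixed in Section 5.3. Since $\operatorname{fat}(\alpha)=0$ for $\alpha>2$, we have $\mathsf C_n\le4n$.

## 3. Hidden signals and the noise level

### 3.1. Whitening a signal

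**Theorem 3.1 (Whitening)** *Under Assumption 1, let $1\le nv\le H_n$. There are a deterministic design rule $x_t=x_t(y_1,\dots,y_{t-1})$ and a finitely supported prior on $\Theta$ with the following properties, when $\theta$ follows the prior and the noise is i.i.d. $\mathcal N(0,1)$.*

*(a) The law of $(y_1,\dots,y_n)$ is within $n^{-2}$ of $\mathcal N(0,1+v)^{\otimes n}$ in total variation.*

*(b) Every predictor with values in $[-1,1]$ satisfies*
$$\Big|\mathbb E\Big[\mathcal L_n(g)-\sum_tg_t^2\Big]-nv\Big|\le1.$$

*(c) For each nonempty $\Theta_0\subset\Theta$, with probability at least $0.9$,*
$$\Delta_n(\Theta_0)\ge nv/6-c\big(1+\mathsf C_n(\Theta_0)\big).$$

We call this the *mixture*. The *null experiment* uses the same design rule, with $\theta=0$ and noise $\mathcal N(0,1+v)$. The covariates are functions of the observations, so (a) says that the complete data of the two are within $n^{-2}$ in total variation.

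### 3.2. Mean and variance estimates

**Theorem 3.2 (Prediction and variance)** *Under Assumption 1,*

$$H_n-1\le\mathsf P_n\le48(\mathsf C_n+1),\qquad \tfrac14\max\{\sqrt n,H_n\}\le\mathsf V_n\le c(\sqrt n+\mathsf P_n).$$

In particular,

$$H_n\ge\frac{\mathsf P_n}{c\ln^7n}-1. \tag{2}$$

Thus the minimax error for $\sigma^2$ is $n^{-1/2}+\mathsf P_n/n$ up to a factor $c\ln^7n$. The mean squared residual of a minimax predictor is nearly optimal in every model satisfying Assumption 1.

**Remark 3.3** *Some loss in $H_n$ is necessary for Theorem 3.1. If $\operatorname{fat}(\alpha)=\infty$ then $\mathsf C_n\ge n\alpha^2$. However, for Gaussian noise and bounded signals, $\max_ty_t/\sqrt{2\ln n}$ converges to $\sigma$, so (a) forces $v\to0$. Maillard's corrective estimate is based on a maximum of this kind.*

### 3.3. Banach spaces

Let $\mathscr X$ be the unit ball of a separable Banach space $X$, and let $\Theta$ be the unit ball of $X^*$. The *uniform convexity index* $q^\star\in[2,\infty]$ is the infimum of the $q\ge2$ for which $X^*$ has an equivalent norm whose modulus of convexity is at least a constant times $\varepsilon^q$.

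**Corollary 3.4 (Optimal exponent)** *In this model, the supremum of the $r\ge0$ such that $\mathsf V_n/n=O(n^{-r})$ is $2/(q^\star+2)$. Moreover, $\mathsf V_n/n\to0$ if and only if $X$ is super-reflexive.*

For example, parameters in the unit ball of $\ell_q$, with $2\le q<\infty$, give the exponent $2/(q+2)$.

**Discussion** The effect of feedback can be extreme. The residual sum of squares, minimized over $\Theta$, lies between $\sum\xi_t^2-4\|\sum\xi_tx_t\|$ and $\sum\xi_t^2$. If $X$ has Rademacher type 2, it therefore estimates $\sigma^2$ at rate $n^{-1/2}$ for every deterministic design with independent noise. James (1978) constructed a non-reflexive space of type 2. In that space, feedback makes uniformly consistent estimation impossible.

### 3.4. Arbitrary covariate sets

**Theorem 3.5 (Qualitative equivalence)** *Let $\Theta$ be convex and symmetric, with no such condition on $\mathscr X$. If $\operatorname{fat}(\alpha)<\infty$ for all $\alpha>0$, then $\mathsf P_n$, $\mathsf V_n$ and $\mathsf S_n(\{0\})$ are all $o(n)$. If $\operatorname{fat}(\alpha)=\infty$ for some $\alpha>0$, then all three are at least $n\alpha^2/288$ for every $n$.*

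This lower bound uses an i.i.d. noise that satisfies (1) but is not Gaussian.

## 4. Model mismatch, confidence and loss estimates

Throughout this section Assumption 1 is in force, and $H_n'=\min\{H_n,\sqrt n/5\}$. By Pinsker's inequality,

$$\operatorname{TV}\big(\mathcal N(0,1+v)^{\otimes n},\mathcal N(0,1)^{\otimes n}\big)\le v\sqrt{n/8}. \tag{3}$$

When $nv\le H_n'$, the null experiment may therefore be given noise $\mathcal N(0,1)$, at an extra cost of $0.08$ in total variation. The lower bounds below are trivial when $H_n$, respectively $H_n'$, is less than $1$. Otherwise $n\ge1/(4c_0)$, so we may assume that $n$ is large.

### 4.1. Model mismatch

**Theorem 4.1 (Detection)** *For every $\Theta_0\subset\Theta$ containing $0$,*

$$H_n/6-c\big(1+\mathsf C_n(\Theta_0)\big)\le\mathsf S_n(\Theta_0)\le16\,\mathsf P_n.$$

*For known Gaussian noise,*

$$H_n'/6-c\le\mathsf S_n^{\mathcal N}\le\min\{16\,\mathsf P_n,10\sqrt n\}.$$

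By (2), checking a much simpler submodel costs nearly the prediction error of the larger model.

**Example:** For Euclidean unit balls of dimension $d\le\sqrt n$, the coordinate vectors give $\operatorname{fat}(2/\sqrt d)\ge d$. Hence $\mathsf C_n\ge d$, and detection needs energy $d$ up to logarithms, instead of $\sqrt d$.

**Proof of Theorem 4.1:**

Take $nv=H_n$. A test of level $1/4$ accepts under the mixture with probability at least $3/4-n^{-2}$. By Theorem 3.1(c), the probability that it accepts while $\Delta_n(\Theta_0)$ is at least the stated lower bound is at least $0.65-n^{-2}>1/4$. The same then holds for some parameter in the support of the prior. For known noise, take $nv=H_n'$ and subtract a further $0.08$.

For the upper bound, take $P>\mathsf P_n$ and a predictor $g$ of worst-case risk at most $P$. Reject when

$$\inf_{\theta_0\in\Theta_0}\sum_t(g_t-\langle\theta_0,x_t\rangle)^2>4P.$$

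The event $\mathcal L_n(g)\le4P$ has probability at least $3/4$. On it, the test accepts if $\theta\in\Theta_0$. By the triangle inequality, it rejects if $\Delta_n(\Theta_0)>16P$.

For known noise, $\sum(y_t^2-1)-\sum f_t^2$ is a martingale of variance at most $6n$. By Chebyshev's inequality, rejecting when $\sum(y_t^2-1)>5\sqrt n$ detects every level above $10\sqrt n$. □

### 4.2. Confidence balls

A data-dependent Euclidean ball in $\mathbb R^n$ is *honest* if it contains $(f_1,\dots,f_n)$ with probability at least $0.9$ in every experiment. It may be computed after all the data are seen. By Markov's inequality, any fixed squared radius above $10\,\mathsf P_n$ is achievable.

**Theorem 4.2 (No adaptation)** *For every honest ball there is an experiment with $\theta=0$ in which its squared radius is at least $H_n/24-c$ with probability at least $1/2$. If the noise is known to be $\mathcal N(0,1)$, the same holds with $H_n'$.*

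**Proof of Theorem 4.2:**

Take $nv=H_n$, or $nv=H_n'$ for known noise. The total variation between the mixture and the null is at most $0.1$. Under the mixture, the ball contains $(f_t)$ with probability at least $0.9$, and contains $0$ with probability at least $0.8$. Also $\sum f_t^2\ge nv/6-c$ with probability at least $0.9$.

When all three events occur, the squared radius is at least $nv/24-c$. This bound on the radius thus has probability at least $0.6$ under the mixture, and at least $0.5$ under the null. □

### 4.3. Loss estimates

**Theorem 4.3 (Estimating one's own loss)** *For every predictor $g$ with values in $[-1,1]$ and every estimate $\widehat{\mathcal L}$,*

$$\sup\mathbb E|\widehat{\mathcal L}-\mathcal L_n(g)|\ge H_n/2-1.$$

For a minimax predictor, the constant estimate $0$ has worst-case error $\mathsf P_n$. By (2), it is already nearly optimal.

**Proof of Theorem 4.3:**

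Take $nv=H_n$, clip the estimate to $[0,4n]$, and let $R$ be its worst-case error. Put $U=\widehat{\mathcal L}-\sum g_t^2$. Under the null, $|\mathbb EU|\le R$. Under the mixture, $|\mathbb EU-nv|\le R+1$ by (b). By (a), the two expectations differ by at most $5n\cdot n^{-2}\le1$. Hence $2R\ge nv-2$. □

## 5. Shattering techniques for feedback designs

Let $\eta=2^{-J}$ for an integer $J\ge1$, and write $[\theta,x]=\eta\lfloor\langle\theta,x\rangle/\eta\rfloor$. This rounded pairing takes at most $3/\eta$ values, all in $[-1,1]$. We use two operations on a set $A$ of leaves of an $\alpha$-shattered tree of depth $D$.

**Freezing** Given $x$, keep a largest subset of $A$ on which $[\cdot,x]$ is constant. It contains a fraction at least $\eta/3$ of $A$. For a set $A$ frozen at $x$, we denote the constant by $[A,x]$.

**Splitting** If $|A|\ge2$, walk down from the root, always entering a child with the most elements of $A$. The $D$ discarded children hold $|A|-1$ elements in total. Hence at some node $x$, both children hold at least $|A|/(2D)$ elements. This gives two subsets of $A$ separated by $\alpha$ at $x$.

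### 5.1. Delayed trees

In an ordinary tree, the covariate that reads bit $i$ depends on all the earlier bits. In the next lemma it ignores the most recent ones, and it reads the bit almost exactly.

**Lemma 5.1 (Delayed shattering)** *Under Assumption 1, let $\eta\le\alpha/2$, and let $K,L,N,D$ be positive integers such that*

$$\operatorname{fat}(\alpha)\ge D,\qquad 2^N>(4N/\eta+1)^{K-1},\qquad 2^D\ge(6D/\eta)^{NL+1}. \tag{4}$$

*Put $\beta=\alpha/(40NK)$. There exist $z_0\in\mathscr X$ and, for each $b\in\{0,1\}^L$, elements $\vartheta(b)\in\Theta$ and $z_1(b),\dots,z_L(b)\in\mathscr X$, such that $z_i(b)$ depends only on $b_1,\dots,b_{i-K}$ and*

$$|\langle\vartheta(b),z_0\rangle-\beta|\le\eta,\qquad|\langle\vartheta(b),z_i(b)\rangle-\beta b_i|\le\eta .$$

**Proof of Lemma 5.1:**

**1. Initialization** We may assume that $\sup|\langle\theta,x\rangle|=1$. Otherwise, divide the pairing and $\alpha$ by this supremum; scaling back only reduces the errors. Choose $\theta^\circ\in\Theta$ and $x^\circ\in\mathscr X$ with $\langle\theta^\circ,x^\circ\rangle=1/2$. Let $A$ be the set of leaves of an $\alpha$-shattered tree of depth $D$, frozen at $x^\circ$. Fix $\theta^A\in A$.

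We use $K$ copies of $A$, which store the bits in turn. The *state* after step $i$ consists of pairs of sets $(A_m^0,A_m^1)$ for $i-K<m\le i$. Initially all these sets equal $A$, and we put $b_m=0$ for $m\le0$. Every choice below follows a fixed rule, so the state after step $i$ depends only on $b_1,\dots,b_{i-K}$.

**2. Candidate covariates** At step $i$, put $B_0=A_{i-K}^{b_{i-K}}$ and remove that pair from the state. For $j=1,\dots,N$, split $B_{j-1}$ at a covariate $u_j$, and freeze both parts at $u_j$. Call the results $B_j^0$ and $B_j^1$, and continue with $B_j=B_j^0$. Then

$$[B_j^1,u_j]-[B_j^0,u_j]\ge\alpha/2,\qquad [B_j^1,u_{j'}]=[B_j^0,u_{j'}]\quad(j'<j). \tag{5}$$

Next, freeze each of the $2(K-1)$ sets remaining in the state at all of $u_1,\dots,u_N$.

**3. A pigeonhole argument** For $i-K<m<i$, put $d_{m,j}=[A_m^1,u_j]-[A_m^0,u_j]$. These numbers lie in $\eta\mathbb Z\cap[-2,2]$. As $S$ ranges over the $2^N$ subsets of $\{1,\dots,N\}$, the vector $(\sum_{j\in S}d_{m,j})_m$ takes at most $(4N/\eta+1)^{K-1}$ values. By (4), two subsets give the same vector. Their difference is a nonzero $\omega\in\{-1,0,1\}^N$ such that

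$$\sum_j\omega_jd_{m,j}=0\qquad(i-K<m<i). \tag{6}$$

Let $p$ be the last index with $\omega_p\ne0$. Changing the sign of $\omega$ if needed, assume $\omega_p=1$. Add the pair $(A_i^0,A_i^1)=(B_p^0,B_p^1)$ to the state, and put $\bar u_i=N^{-1}\sum_j\omega_ju_j\in\mathscr X$.

The function $N^{-1}\sum_j\omega_j[\cdot,u_j]$ is within $\eta$ of $\langle\cdot,\bar u_i\rangle$, and is constant on every set of the new state. By (6), it takes the same value on $A_m^0$ and $A_m^1$ when $m<i$. By (5) and the choice of $p$, its value on $A_i^1$ exceeds its value on $A_i^0$ by at least $\alpha/(2N)$.

Each step divides the sizes of the sets by at most $(6D/\eta)^N$. The last condition in (4) therefore makes all $L$ steps possible and leaves the sets nonempty.

**4. Averaging the copies** Fix $b$. For each residue modulo $K$, the successive states contain a decreasing sequence of sets $A_m^{b_m}$ with $m$ in that residue class. Pick an element of the last one, and let $\bar\theta(b)$ be the average of these $K$ elements. Step 3 gives

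$$|\langle\bar\theta(b),\bar u_i\rangle-o_i-\gamma_ib_i|\le\eta,\qquad|o_i|\le1,\qquad\gamma_i\ge\frac{\alpha}{2NK},$$

where $\bar u_i$, $o_i$ and $\gamma_i$ depend only on $b_1,\dots,b_{i-K}$.

**5. Removing the offsets** Define

$$\vartheta(b)=\tfrac12\theta^\circ+\tfrac14\bar\theta(b)-\tfrac14\theta^A\in\Theta,\qquad o_i'=\tfrac12\langle\theta^\circ,\bar u_i\rangle+\tfrac14o_i-\tfrac14\langle\theta^A,\bar u_i\rangle\in[-1,1].$$

Since $A$ is frozen at $x^\circ$, the number $\langle\vartheta(b),x^\circ\rangle$ is within $\eta/4$ of $1/4$. Likewise, $\langle\vartheta(b),\bar u_i\rangle$ is within $\eta/4$ of $o_i'+\gamma_ib_i/4$. Take

$$z_0=4\beta x^\circ,\qquad z_i(b)=\frac{4\beta}{\gamma_i}\big(\bar u_i-4o_i'x^\circ\big).$$

As $4\beta\le1$ and $4\beta/\gamma_i\le1/5$, these points belong to $\mathscr X$ and satisfy the required bounds. □

### 5.2. A finite family of predictors

The following construction is that of Ben-David, Pál and Shalev-Shwartz (2009) and Rakhlin, Sridharan and Tewari (2010). We include it because we need the approximating sequence to be predictable.

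**Lemma 5.2** *Let $\Theta_0\subset\Theta$ be nonempty, $\alpha\ge n^{-1/2}$ and $d=\operatorname{fat}(\Theta_0,\alpha)<\infty$. There is a family $\mathcal E$ of at most $n^{3d}$ predictors, with values in $[-1,1]$ and using only the covariates, with the following property. For each $\theta\in\Theta_0$ there are functions $g_t^\theta(x_1,\dots,x_t)$ such that $|g_t^\theta-\langle\theta,x_t\rangle|\le2\alpha$ and, along every covariate sequence, $g^\theta$ coincides with some member of $\mathcal E$.*

**Proof of Lemma 5.2:**

First round each covariate, to within $\alpha$, to a countable dense subset of $\mathscr X$. This makes all the functions below measurable. Cut $[-1,1]$ into consecutive intervals of length $\alpha$, the last possibly shorter.

Maintain a set $V$, initially $\Theta_0$. A covariate $x$ partitions $V$ according to the interval containing $\langle\cdot,x\rangle$. Two nonadjacent parts cannot both have the dimension of $V$, since joining their trees would give a deeper one. So there is a default prediction within $\alpha$ of every value in the intervals whose parts have full dimension.

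The sequence $g^\theta$ uses the default unless its error exceeds $\alpha$. In that case it makes a correction: it outputs the midpoint of the correct interval and replaces $V$ by the corresponding part. Each correction lowers the dimension, so there are at most $d$.

Let $\mathcal E$ contain one predictor for each list of at most $d$ times and intervals, with output $0$ if $V$ becomes empty. Its size is at most $(1+n\lceil2/\alpha\rceil)^d\le n^{3d}$. □

### 5.3. Whitening

**Proof of Theorem 3.1:**

The hypothesis gives $1\le nv\le4c_0n$. Taking $c_0$ small thus ensures that $v\le1$ and that $n$ exceeds any required universal constant.

**1. Parameter tuning** Put

$$\ell=\lceil\log_2n\rceil,\quad J=6\ell,\quad K=2J,\quad N=2JK,\quad L=\lceil nv\rceil+J,\quad D=20\ell NL,$$

and define $\alpha$ by $n\alpha^2=\mathsf C_n/2$. The definitions of $\mathsf C_n$ and $H_n$ give

$$\alpha^2\ge\frac{v\ln^7n}{2c_0},\qquad\operatorname{fat}(\alpha)\ge\frac{\mathsf C_n}{2\ln n}\ge\frac{nv\ln^6n}{2c_0}.$$

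Since $D\le c\ell^4nv$, we have $\operatorname{fat}(\alpha)\ge D$. For large $n$, we also have $\eta\le\alpha/2$, $4N/\eta+1\le2^{2J}$ and $\log_2(6D/\eta)\le10\ell$. Hence Lemma 5.1 applies. It gives $\beta\ge\alpha/(c\ell^3)$, and so, for $c_0$ small,

$$64\sqrt{\ell v}\le\beta/2. \tag{7}$$

**2. The ideal scheme** We use the Schalkwijk–Kailath recursion. Let $r=4\sqrt\ell$, $s_1=1/(8r)$, $m_1=0$ and $\Gamma\sim\mathcal N(0,s_1^2)$. For any sequence of observations, define

$$s_{t+1}=\frac{s_t}{\sqrt{1+v}},\qquad m_{t+1}=m_t+\frac{s_t\sqrt v}{1+v}\,y_t,\qquad\phi_t=\sqrt v\,\frac{\Gamma-m_t}{s_t}.$$

Let $\mathbb Q$ be the law of $(\Gamma,y_1,\dots,y_n)$ when $y_t=\phi_t+\xi_t$, with independent standard Gaussian noise. By Gaussian conditioning, $\Gamma$ has law $\mathcal N(m_t,s_t^2)$ given $y_1,\dots,y_{t-1}$. So $\phi_t$ has conditional law $\mathcal N(0,v)$, and the $y_t$ are i.i.d. $\mathcal N(0,1+v)$.

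Moreover, $\phi_{t+1}=(\phi_t-v\xi_t)/\sqrt{1+v}$. The Gaussian sequence $(\phi_t)$ therefore has covariance $v(1+v)^{-|t-t'|/2}$, and

$$\mathbb E_{\mathbb Q}\sum_t\phi_t^2=nv,\qquad\operatorname{Var}_{\mathbb Q}\sum_t\phi_t^2\le2nv^2(1+2/v)\le6nv. \tag{8}$$

**3. Reading the binary digits** For real $u$, let $b_i(u)=\lfloor2^iu\rfloor\bmod2$ and $b(u)=(b_1(u),\dots,b_L(u))$. The prior is the law of $\vartheta(b(\Gamma))$.

Fix $t$, and let $k\ge0$ be the integer with $1/16<2^krs_t\le1/8$. Then $2^k\le(1+v)^{n/2}$, so $k\le nv$ and $k+J\le L$. Put $W=[m_t-rs_t,m_t+rs_t]$. As $2^kW$ has length at most $1/4$, we can choose $h\in\{0,1/2\}$ such that $2^kW+h$ contains no integer.

Adding $1/2$ to a number flips its first binary digit after the point and leaves the later ones unchanged. Put $\kappa_1=-1$ if $h=1/2$, and $\kappa_j=1$ in all other cases. If $\Gamma\in W$, then $2^k(\Gamma-m_t)$ is the difference of the fractional parts of $2^k\Gamma+h$ and $2^km_t+h$. Consequently,

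$$\phi_t=a_t\sum_{j\ge1}\kappa_j2^{-j}\big(b_{k+j}(\Gamma)-b_{k+j}(m_t)\big),\qquad a_t=\frac{\sqrt v}{2^ks_t}\le16r\sqrt v. \tag{9}$$

Define the design rule by

$$x_t=\frac{a_t}{\beta}\sum_{j=1}^J\kappa_j2^{-j}\Big(z_{k+j}\big(b(m_t)\big)-b_{k+j}(m_t)\,z_0\Big).$$

It depends only on $y_1,\dots,y_{t-1}$. By (7), $a_t\le\beta/2$, so $x_t\in\mathscr X$. The resulting signal is $f_t=\langle\vartheta(b(\Gamma)),x_t\rangle$.

**4. Comparison with the ideal scheme** Let $G_t$ be the event that $\Gamma\in W$ and $b_i(\Gamma)=b_i(m_t)$ for $1\le i\le k-J$. Since $K=2J$, on $G_t$ we have $z_{k+j}(b(m_t))=z_{k+j}(b(\Gamma))$ for all $j\le J$. This is where the delay is used. Lemma 5.1 and (9) then give

$$|f_t-\phi_t|\le\eta+a_t2^{-J}\le2n^{-6}\qquad\text{on }G_t. \tag{10}$$

We have $\mathbb Q(\Gamma\notin W)\le2e^{-8\ell}$. If $\Gamma\in W$ but $G_t$ fails, then $k>J$ and $\Gamma$ lies within $rs_t$ of $2^{J-k}\mathbb Z$. The density of $\Gamma$ is unimodal and bounded by $4r$, so its sum over any translate of this lattice is at most $2^{k-J}+4r$. The second kind of failure thus has probability at most

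$$2rs_t(2^{k-J}+4r)\le2r2^{-J}.$$

Hence $\mathbb Q(G_t^c)\le n^{-5}$.

Let $\mathbb P$ be the law of $(\Gamma,y_1,\dots,y_n)$ when $y_t=f_t+\xi_t$. Replacing one transition kernel at a time yields

$$\operatorname{TV}(\mathbb P,\mathbb Q)\le\sum_t\mathbb E_{\mathbb Q}\min\{1,|f_t-\phi_t|\}. \tag{11}$$

The right side is at most $2n^{-4}$, which proves (a).

**5. Loss of a predictor** As $\phi_t$ is conditionally centered, $\mathbb E_{\mathbb Q}\sum[(\phi_t-g_t)^2-g_t^2]=nv$. By (10) and the Cauchy–Schwarz inequality on $G_t^c$, we have $\mathbb E_{\mathbb Q}(f_t-\phi_t)^2\le cn^{-5/2}$. Replacing $\phi_t$ by $f_t$ therefore changes the expectation by at most $cn^{-1/4}$. The summands are then bounded, so replacing $\mathbb Q$ by $\mathbb P$ costs at most $cn^{-3}$. This proves (b).

**6. Distance to a submodel** Choose $\alpha_0\ge n^{-1/2}$ such that $n\alpha_0^2+\operatorname{fat}(\Theta_0,\alpha_0)\ln n\le\mathsf C_n(\Theta_0)+2$. Let $\mathcal E$ be the family of Lemma 5.2 at this scale. Under $\mathbb Q$, for $g\in\mathcal E$,

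$$\sum(\phi_t-g_t)^2=\sum\phi_t^2-\sum\big(2y_tg_t-\tfrac12g_t^2\big)-\sum\big(-2\xi_tg_t-\tfrac12g_t^2\big).$$

If $Z$ is either of the last two sums, then $\mathbb Ee^{Z/8}\le1$. For the first we use the filtration of the observations, and for the second the same filtration enlarged by $\Gamma$. So with probability at least $0.96$, both sums are at most $8\ln(50|\mathcal E|)$ for all $g\in\mathcal E$. By (8) and Chebyshev's inequality, $\sum\phi_t^2\ge nv/2-75$ with probability at least $0.96$.

Each $\theta_0\in\Theta_0$ is within $2\alpha_0$ of some $g\in\mathcal E$ along the observed covariates. On the two events above and $\bigcap_tG_t$, we obtain

$$\frac{nv}2-75-16\ln(50|\mathcal E|)\le3\Delta_n(\Theta_0)+12n\alpha_0^2+1.$$

Since $\ln|\mathcal E|\le3\operatorname{fat}(\Theta_0,\alpha_0)\ln n$, statement (c) follows from (11). □

### 5.4. Mean and variance estimates

**Proof of Theorem 3.2:**

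**1. Upper bounds** We apply the standard exponential weights predictor to the family of Lemma 5.2, with $\Theta_0=\Theta$. Let $\widehat f_t$ be the average of the $g_t$, $g\in\mathcal E$, with weights proportional to $\exp(-\frac18\sum_{s<t}(y_s-g_s)^2)$. Put

$$Z_t=\sum_{g\in\mathcal E}\exp\Big(-\frac18\sum_{s\le t}\big[(y_s-g_s)^2-\xi_s^2\big]\Big).$$

By (1), the factor contributed by $g$ at step $t$ has conditional expectation at most $e^{-(g_t-f_t)^2/16}$. The function $e^{-u^2/16}$ is concave on $[-2,2]$. Two applications of Jensen's inequality give

$$\mathbb E\ln Z_n\le\ln|\mathcal E|-\mathbb E\,\mathcal L_n(\widehat f)/16.$$

On the other hand, one term of $Z_n$ corresponds to $g^\theta$. Since $g^\theta$ is predictable, $\mathbb E\ln Z_n\ge-n\alpha^2/2$. Therefore

$$\mathbb E\,\mathcal L_n(\widehat f)\le48\operatorname{fat}(\alpha)\ln n+8n\alpha^2\qquad(\alpha\ge n^{-1/2}),$$

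which proves the upper bound on $\mathsf P_n$.

For any predictor $g$, the estimate $\widehat\sigma^2=n^{-1}\sum(y_t-g_t)^2$ satisfies

$$n(\widehat\sigma^2-\sigma^2)=\sum(\xi_t^2-\sigma^2)+2\sum\xi_t(f_t-g_t)+\mathcal L_n(g).$$

The two martingales have variances at most $cn$ and $8\,\mathbb E\mathcal L_n(g)$. Hence $\mathsf V_n\le c(\sqrt n+\mathsf P_n)$.

**2. Lower bounds** Suppose that two mixtures of experiments have variances differing by $v$, and that their data are within total variation $\delta$. Then

$$\mathsf V_n\ge nv(1-\delta)/2. \tag{12}$$

Taking $\theta=0$ and $v=n^{-1/2}$ in (3) gives $\mathsf V_n\ge\sqrt n/4$. If $H_n\ge1$, take $nv=H_n$ in Theorem 3.1. Part (a) gives $\mathsf V_n\ge H_n/4$. Part (b) gives $\mathsf P_n\ge H_n-1$, since clipping a predictor to $[-1,1]$ cannot increase its loss. If $H_n<1$, nothing further is needed. □

### 5.5. Arbitrary covariate sets and Banach spaces

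**Proof of Theorem 3.5:**

If all the dimensions are finite, then $\mathsf C_n=o(n)$. The upper bounds of Theorems 3.2 and 4.1 do not use convexity, so they give the first claim. Suppose now that $\operatorname{fat}(\alpha)=\infty$, and take $\eta\le\alpha/6$.

**1. Extracting thresholds** We adapt the argument of Hodges (1997). Color the nodes of a shattered tree with finitely many colors. For each color, consider the dimension of the leaf set when only covariates of that color are allowed. These dimensions sum to at least the depth. Indeed, passing to a suitable child lowers the dimension for the color of the root and raises none of the others, so the claim follows by induction.

Pick a leaf $\theta_1$ of a very deep tree, and color the nodes by $[\theta_1,\cdot]$. We obtain a deep shattered tree whose nodes all have one color $a_1$. Let $u_1$ be its root. In one of its two subtrees, all the leaves differ from $\theta_1$ by at least $\alpha/2$ at $u_1$. Freeze these leaves at $u_1$, with value $a_1'$. Then $|a_1-a_1'|\ge\alpha/3$.

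By repeated splitting, the remaining leaves carry a shattered tree with nodes of color $a_1$. Its depth tends to infinity with the initial depth, so we may repeat the construction inside it as often as we wish. Keeping only the steps that share the same pair of values, we obtain, for any $N$, sequences with

$$[\theta_i,u_j]=a\quad(i\le j),\qquad[\theta_i,u_j]=a'\quad(i>j),\qquad|a-a'|\ge\alpha/3,$$

for $1\le i,j\le N$. Put $\tau=\alpha/12$ and

$$\vartheta_i=\frac{4\tau}{a-a'}\Big(\tfrac12\theta_i-\tfrac14\theta_1-\tfrac14\theta_N\Big)\in\Theta.$$

For $j<N$, the value $\langle\vartheta_i,u_j\rangle$ is within $\eta$ of $\tau$ if $i\le j$, and within $\eta$ of $-\tau$ otherwise.

**2. Querying the median** Consider Horstein's scheme. Let $\Gamma$ be uniform on $(0,1)$, and let $m_t$ be its posterior median. Put $\phi_t=\tau$ if $\Gamma\le m_t$ and $\phi_t=-\tau$ otherwise, and observe $y_t=\phi_t+\xi_t$ with standard Gaussian noise. The posterior has a positive density, so $\phi_t/\tau$ is a fair sign given the past. The $y_t$ are thus i.i.d. Their law has variance $1+\tau^2$ and satisfies (1), so it is an admissible noise for $\theta=0$.

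Now use the parameter $\vartheta_{\lceil N\Gamma\rceil}$ and the covariate $u_j$ with $j=\min\{N-1,\lceil Nm_t\rceil\}$. Then $|f_t-\phi_t|\le\eta$ unless $m_t>1-1/N$ or $|\Gamma-m_t|\le1/N$. For fixed $n$, the right side of (11) tends to zero as $N\to\infty$ and $\eta\to0$.

In the limit, the signal has energy $n\tau^2$, every predictor has expected loss at least $n\tau^2$, and the data cannot be distinguished from pure noise. Hence $\mathsf P_n$ and $\mathsf S_n(\{0\})$ are at least $n\tau^2$, and (12) gives $\mathsf V_n\ge n\tau^2/2$. □

**Proof of Corollary 3.4:**

We use four known facts. In the second and third, $\mathfrak R_n$ is the supremum of $\mathbb E\|\sum_{t\le n}\varepsilon_tx_t\|$, where the $\varepsilon_t$ are independent fair signs and the $x_t\in\mathscr X$ are predictable.

1. For $2\le q<\infty$, the space $X^*$ has an equivalent norm of convexity power type $q$ if and only if its martingales satisfy $\sum_i\mathbb E\|M_i-M_{i-1}\|^q\le C\sup_i\mathbb E\|M_i\|^q$. This holds if and only if $X$ has martingale type $q/(q-1)$. It holds for some finite $q$ if and only if $X$ is super-reflexive (Pisier, 1975).
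2. If $\operatorname{fat}(\alpha)=O(\alpha^{-q})$ with $q\ge2$, sequential chaining gives $\mathfrak R_n=O(n^{1-1/q'})$ for every $q'>q$ (Rakhlin, Sridharan and Tewari, 2015).
3. If $\mathfrak R_n=O(n^{1-1/q})$ with $q\ge2$, then $X$ has every martingale type $p<q/(q-1)$ (Srebro, Sridharan and Tewari, 2011).
4. If $X$ is not super-reflexive, there are arbitrarily long sequences in $\Theta$ and $\mathscr X$ with $\langle\theta_i,x_j\rangle=\frac12\mathbb I\{i\le j\}$ (James, 1972).

Averaging the leaves below each node of an $\alpha$-shattered tree gives a martingale in $\Theta$ whose increments have norm at least $\alpha/2$. With facts 1–3, this shows that

$$q^\star=\inf\{q\ge2:\operatorname{fat}(\alpha)=O(\alpha^{-q})\}.$$

For $q>q^\star$, Theorem 3.2 now gives $\mathsf V_n=O(n^{q/(q+2)}\ln n)$.

Conversely, no exponent above $1/2$ is possible, since $\mathsf V_n\ge\sqrt n/4$. Suppose that $\mathsf V_n=O(n^{q/(q+2)})$ for some finite $q\ge2$. Then $\mathsf C_n=O(n^{q/(q+2)}\ln^7n)$. Given $q'>q$ and a small $\alpha$, choose $n=\lceil\alpha^{-q'-2}\rceil$, so that $\mathsf C_n<\alpha^{-q'}\le n\alpha^2$. Some $\alpha'<\alpha$ must then satisfy $\operatorname{fat}(\alpha')\le\alpha^{-q'}$. Hence $\operatorname{fat}(\alpha)\le\alpha^{-q'}$, and $q^\star\le q$. This proves the formula for the exponent.

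If $X$ is super-reflexive, this exponent is positive. Otherwise, binary search on the sequences of fact 4 gives $\operatorname{fat}(1/2)=\infty$, and Theorem 3.5 rules out uniform consistency. □

## 6. Discussion

In bounded convex symmetric models, deriving variance estimates and mismatch alerts from a good estimate of the mean is optimal up to logarithmic factors. Knowing the design rule does not improve the worst case. A substantially faster check must use a further restriction on the design or on the model.

We do not claim that the exponent $7$ is optimal, and our general predictor is not computationally efficient. For non-convex covariate sets, such as the point evaluations of a kernel, Theorem 3.5 decides consistency only. The rates in that case are not determined here.
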